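\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mcal}{\mathcal{M}}
\newcommand{\mbar}{\overline{\mathcal{M}}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\ocal}{\mathcal{O}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fl}[1]{\lfloor#1\rfloor}
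\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{From oscillations to white noise:\\ a sharp H\"older threshold for\\ robust dynamical low-rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Error bounds for dynamical low-rank approximation (DLRA) that are independent of small singular values usually require the vector field to be nearly tangent to the low-rank manifold at every instant. We determine, on the H\"older scale, how far this can be relaxed to tangency on average. Consider a Lipschitz field that preserves the rank of each unfolding of a matrix or tree tensor network up to a defect $\eps$. Add a forcing whose time integral has a small $\alpha$-H\"older seminorm $\kappa$, as a path of bounded Lipschitz fields. For $\alpha>1/2$, the DLRA solution, while it exists, and the Euler method with the SVD retraction have error $O(\eps+\kappa)$, plus initial and discretization errors. For $\alpha\le1/2$ this is false, already for matrices. For $\alpha<1/2$ it remains false when the iterated integrals of the forcing are small as well. White noise is nevertheless admissible. If a Lipschitz stochastic differential equation satisfies the conditions for rank invariance up to $\eps$, the SVD retraction turns a one-step method of strong order $\gamma$ into a low-rank method with error $O(\eps+h^\gamma)$. For $C^2$ diffusion coefficients, the stochastic DLRA solution has error $O(\eps)$ while it exists. All constants are independent of singular values and mode sizes, and polynomial in the rank and the order of the tensor.
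\end{abstract}

\section{Introduction}

The subject of this work is dynamical low-rank approximation (DLRA)~\cite{KL} of differential equations with rapidly oscillating or random forcing. DLRA evolves a low-rank matrix or tensor by projecting the vector field onto the tangent space of a fixed-rank manifold. The curvature of this manifold is large when a retained singular value is small, as is usual in practice. One therefore seeks error bounds that are \emph{robust}, that is, independent of singular values. Such bounds are known for projector-splitting, projection and basis-update integrators~\cite{KLW,KV,CL}, for methods of high order~\cite{ZH,Zh} and for tree tensor networks~\cite{CKLS,KS}. They contain the \emph{modeling error}, the largest norm of the normal component of the vector field. For a periodic drive or an unbiased sampling error, this quantity can be of order one while the forcing has almost no effect on the exact solution. For white noise it is not even defined.

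The reason to doubt that DLRA averages out such forcing can be read off from the work of S\'eguin, Ceruti and Kressner~\cite{SCK}. They relate DLRA integrators to retractions and compute the acceleration of the DLRA solution. It contains the Weingarten map applied to the tangent and normal components of the field, a term proportional to the inverse singular values. Their schemes based on this acceleration become unstable in experiments when the normal component is large. The same term converts oscillations into a net drift, and it appears in the It\^o correction of a projected stochastic equation. Any direct estimate of it destroys robustness.

We bound the accumulated effect of this drift and identify the regularity at which the bound breaks down. The positive results cover matrices, Tucker tensors, tensor trains and all other tree tensor networks. They assume Lipschitz coefficients that preserve the rank of each unfolding up to a defect $\eps$, also at points of lower rank (Assumption~\ref{as:main}). Write $\delta$ for the initial error and $h$ for the step size.
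\begin{enumerate}
\item Add a forcing of any amplitude and direction whose time integral has $\alpha$-H\"older seminorm $\kappa$. For $\alpha>1/2$, the Euler method with the SVD retraction has error at most $C(\delta+\eps+\kappa+h)$ whenever this number is at most one. The same holds with $h=0$ for the DLRA solution while it exists (Theorem~\ref{th:holder}). The classical pointwise condition corresponds to $\alpha=1$.
\item For $\alpha\le1/2$, the error can stay of order one as $\kappa\to0$. For $\alpha<1/2$, small singular values make this possible even when the forcing tends to zero as a rough path (Theorem~\ref{th:sharp}).
\item Brownian paths lie on the wrong side of this threshold, but a robust bound holds for all moments of the error. It is $C(\delta+\eps)$ for the Stratonovich DLRA equation with $C^2$ diffusion, up to its lifetime (Theorem~\ref{th:strat}). It is $C(\delta+\eps+h^\gamma)$ for any one-step method of strong order $\gamma$ followed by the SVD retraction (Theorem~\ref{th:scheme}). Here the noise may be of order one, provided it is nearly tangent.
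\end{enumerate}

The algorithms are the standard ones and involve no regularization parameter. The usual analysis adds up the norms of the parts removed by projection or truncation. We show instead that these parts \emph{telescope}: up to manageable terms, they are increments of an explicit function that is uniformly small on the low-rank set.

Projections of stochastic equations onto general submanifolds are studied in~\cite{ABF}, where optimality for small times is proved. Retraction-based stochastic integrators are studied in~\cite{NS}. Neither work addresses uniformity in the curvature. The robust bounds of~\cite{KNZ,Ri} concern another notion of rank, in which all realizations of a random vector share one deterministic subspace. Here each realization is a tensor with its own subspaces. Our corrector is built from a Tikhonov-smoothed version of the hierarchical truncation of~\cite{Gr}, and it is used in the spirit of the perturbed test function method~\cite{Ku}.

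\paragraph{Outline} Section~\ref{s:prelim} fixes the setting and the assumptions. The corrector is constructed in Section~\ref{s:corrector}. Section~\ref{s:bounds} contains the error bounds and Section~\ref{s:sharp} the counterexamples. Section~\ref{s:conclusion} lists limitations and open questions.

\section{Preliminaries}\label{s:prelim}

\subsection{Low-rank manifolds}

Let $\ecal$ be the space of real or complex $n_1\times\dots\times n_d$ tensors, regarded as a real Euclidean space. We write $\norm{\cdot}$ for the Frobenius norm and $\norm{\cdot}_2$ for the spectral norm. For a family $G=(G_j)$ we set $\norm{G}^2=\sum_j\norm{G_j}^2$.

For $e\subset\{1,\dots,d\}$, the unfolding $Z_e$ is the matrix whose rows are indexed by the modes in $e$ and whose columns are indexed by the modes in $e^c$. A matrix of this size is identified with the tensor that it unfolds. A square matrix $B$ acts on the modes in $e$ by $(BZ)_e=BZ_e$. Matrices acting on disjoint sets of modes commute.

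A tree is a family $\tcal=\{e_1,\dots,e_m\}$ of nonempty proper subsets of $\{1,\dots,d\}$, any two of which are nested or disjoint. Then $m\le2d$. We number the sets so that $e_i\subset e_k$ implies $i\le k$. Given ranks $r_e\le r$, put
\[
\mbar=\{Z:\rank Z_e\le r_e\text{ for all }e\in\tcal\},\qquad
\mcal=\{Z:\rank Z_e=r_e\text{ for all }e\in\tcal\}.
\]
We take $\mcal$ to be nonempty. It is an embedded manifold; see~\cite{HRS,UV}. Matrices correspond to $d=2$ and $\tcal=\{\{1\}\}$, Tucker tensors to the singletons, and tensor trains to the sets $\{1,\dots,i\}$.

For $Y\in\mcal$, the orthogonal projections onto the tangent and normal spaces are $\Pi(Y)$ and $\Pi^\perp(Y)$. For any tensor $Y$, let
\[
\ncal_e(Y)=\{N:\ Y_e^*N_e=0,\ N_eY_e^*=0\},\qquad
\Pi_e^\perp(Y)X=(I-Y_eY_e^+)X_e(I-Y_e^+Y_e),
\]
where ${}^+$ denotes the pseudoinverse. Thus $\Pi_e^\perp(Y)$ is the orthogonal projection onto $\ncal_e(Y)$. We need the following form of the standard description of the normal space.

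\begin{lemma}\label{l:normal}
The normal space at $Y\in\mcal$ is $\sum_{e\in\tcal}\ncal_e(Y)$, and $\norm{\Pi^\perp(Y)X}\le\sum_{e\in\tcal}\norm{\Pi^\perp_e(Y)X}$.
\end{lemma}
\begin{proof}
Let $P_a=Y_aY_a^+$ act on the modes in $a$. For $b\subset a$ we have $P_bP_a=P_a=P_aP_b$, because $P_bY=Y$. Write $P_i=P_{e_i}$ and $P_i'=P_{e_i^c}$. The factors in each term of
\[
X=P_1\cdots P_mX+\sum_iP_1\cdots P_{i-1}(I-P_i)P_i'X+\sum_iP_1\cdots P_{i-1}(I-P_i)(I-P_i')X
\]
commute. The $i$th term of the last sum lies in $\ncal_{e_i}(Y)$ and has norm at most $\norm{\Pi_{e_i}^\perp(Y)X}$. This space is normal to $\mcal$, since the unfolding $e_i$ has constant rank on $\mcal$.

Every other term is fixed, for each $k$, by $P_k$ or by $P_k'$. For the $i$th term of the middle sum and $k>i$, this holds because $e_k$ or $e_k^c$ is contained in $e_i^c$. Adding a multiple of such a term to $Y$ increases no rank, so the term is tangent.
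\end{proof}

\paragraph{The SVD retraction.}
Given $Z=Z^0$, let $Z^i$ result from a truncated SVD of rank $r_{e_i}$ of the unfolding $Z^{i-1}_{e_i}$, with ties broken measurably. Put $\scal(Z)=Z^m$. The map $(Y,X)\mapsto\scal(Y+X)$ is the SVD retraction, extended to arbitrary increments $X$.

Each truncation applies an orthogonal projector, which can be placed on the modes $e_i$ or on the modes $e_i^c$. For every $e\in\tcal$, one of these two sets lies in $e$ or in $e^c$. Hence no singular value of any unfolding in $\tcal$ increases. It follows that $\scal(Z)\in\mbar$, that $\norm{\scal(Z)}\le\norm Z$, and that
\begin{equation}\label{eq:trunc}
Z^{i-1}-Z^i\in\ncal_{e_i}(Z^i),\qquad
\norm{Z^{i-1}-Z^i}\le\min_{\rank X\le r_{e_i}}\norm{Z_{e_i}-X}\le\dist(Z,\mbar).
\end{equation}

\subsection{DLRA under forcing}

We consider two problems on $[0,T]$, with deterministic initial values $A(0)=A_0$ and $Y_0$. For the discrete schemes, $Y_0\in\mbar$ and $t_k=kh$ with $T/h$ an integer. For the continuous equations, $Y_0\in\mcal$.

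\begin{problem}[Oscillatory forcing]\label{p:osc}
Let $R(t,Z)$ be bounded, measurable in $t$ and uniformly Lipschitz in $Z$. Approximate the solution of $A'=F(A)+R(t,A)$ by the DLRA equation
\begin{equation}\label{eq:dlra}
\dot Y=\Pi(Y)\big(F(Y)+R(t,Y)\big)
\end{equation}
or by the scheme
\begin{equation}\label{eq:euler}
Y_{k+1}=\scal\Big(Y_k+hF(Y_k)+\int_{t_k}^{t_{k+1}}R(u,Y_k)\,\dd u\Big).
\end{equation}
\end{problem}

The bound and the Lipschitz constant of $R$ will not enter our estimates. We measure $R$ only by the least number $\kappa_\alpha$ such that, for all $s<t$ and all $Z,Z'$,
\[
\Big\lVert\int_s^tR(u,Z)\,\dd u\Big\rVert\le\kappa_\alpha(t-s)^\alpha,\qquad
\Big\lVert\int_s^t\big(R(u,Z)-R(u,Z')\big)\dd u\Big\rVert\le\kappa_\alpha(t-s)^\alpha\norm{Z-Z'}.
\]
For example, if $R=\cos(\omega t)R_0(Z)$ with any bounded Lipschitz field $R_0$, then $\kappa_\alpha=O(\omega^{\alpha-1})$.

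\begin{problem}[White noise]\label{p:sde}
Let $W=(W_1,\dots,W_q)$ be a standard Brownian motion for a filtration $(\fcal_t)$. Approximate the solution of the It\^o equation
\begin{equation}\label{eq:sde}
\dd A=F(A)\,\dd t+\sum_{j=1}^qG_j(A)\,\dd W_j
\end{equation}
by the Stratonovich DLRA equation
\begin{equation}\label{eq:sdlra}
\dd Y=\Pi(Y)F^\circ(Y)\,\dd t+\sum_j\Pi(Y)G_j(Y)\circ\dd W_j,\qquad F^\circ=F-\tfrac12\sum_j\D G_j[G_j],
\end{equation}
or by $Y_{k+1}=\scal(Z_{k+1})$, where $Z_{k+1}$ is one step of a method for~\eqref{eq:sde} started at $Y_k$.
\end{problem}

The following assumption is in force in Sections~\ref{s:corrector} and~\ref{s:bounds}. For Problem~\ref{p:osc} it is read with $G=0$, and it imposes no tangency on $R$.

\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $F$ and $G_j$ have Lipschitz constants $L_0$ and $L_j$ with $\sum_{j\ge0}L_j^2\le L^2$, and $\norm{F(0)}+\norm{G(0)}\le L$.
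\item The ambient solution stays, almost surely, in a set $\kcal$ that is either bounded or equal to $\ecal$. A radius $\rho\in(0,1]$ is given with $\delta:=\norm{Y_0-A_0}\le\rho$.
\item There is $\eps>0$ with the following property. If $e\in\tcal$, $Y\in\mbar$, $\dist(Y,\kcal)\le4\rho$, and $Y_e$ has no singular value in $(0,\eps)$, then
\begin{equation}\label{eq:model}
\norm{\Pi_e^\perp(Y)G(Y)}+\Big\lVert\Pi_e^\perp(Y)\Big(F(Y)_e-\sum_jG_j(Y)_e\,Y_e^+\,G_j(Y)_e\Big)\Big\rVert\le\eps .
\end{equation}
For matrices with $n_1,n_2\ge2r$ and $r_e=r$, this is required only for $Y$ of rank exactly $r$.
\end{enumerate}
\end{assumption}

For $G=0$, condition~\eqref{eq:model} bounds the usual modeling error of $F$. Imposing it at lower ranks too is in line with~\cite{ZH,Zh}. For matrices, $2\Pi^\perp(XY^+X)$ is the second fundamental form evaluated at $(\Pi X,\Pi X)$. Thus~\eqref{eq:model} says that the two classical conditions for invariance of a manifold under~\eqref{eq:sde} hold up to $\eps$. Singular values in $(0,\eps)$ are excluded because otherwise even weak additive noise would violate the condition. The assumption persists when $\eps$ is increased, and exact tangency is covered by letting $\eps\to0$.

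An example is the continuously monitored quantum system
\[
\dd\psi=\Big(-\mathrm{i}H-\tfrac12\sum_j(C_j-c_j)^2\Big)\psi\,\dd t+\sum_j(C_j-c_j)\psi\,\dd W_j,\qquad c_j=\langle\psi,C_j\psi\rangle.
\]
Here each $C_j$ is Hermitian and acts on one mode, and the Hamiltonian $H$ is a sum of one-mode terms and an interaction $H_{\rm int}$. Take for $\kcal$ the unit sphere, let $\rho=1$, and cut off the coefficients outside the ball of radius $5$. Then~\eqref{eq:model} holds with $\eps=5\norm{H_{\rm int}}_2$.

\paragraph{Constants.} We write $a\lesssim b$ for $a\le Cb$ with
\begin{equation}\label{eq:const}
C=C_0\,(rd)^{c_0}.
\end{equation}
The factor $C_0$ depends only on $L$, $T$, $\rho$, $\norm{A_0}$ and, if $\kcal$ is bounded, its bound. Where they occur, it may also depend on $\alpha$, on a moment index $p$ and on the order and constants of the one-step method. The exponent $c_0$ is absolute, except that in Theorem~\ref{th:scheme} it depends on the order $\gamma$.

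\section{A corrector for the discarded parts}\label{s:corrector}

\subsection{Construction}

Fix a scale $\nu>0$. For a set of modes $b$, let $Q_b(Z)=Z_bZ_b^*(\nu^2I+Z_bZ_b^*)^{-1}$, and define
\begin{equation}\label{eq:fg}
f(Z)=Q_{e_1}(Z)\cdots Q_{e_m}(Z)\,Z,\qquad g(Z)=Z-f(Z).
\end{equation}
These smooth maps serve only in the analysis. For matrices, $f$ replaces each singular value $\sigma$ by $\sigma^3/(\nu^2+\sigma^2)$. A normal perturbation only creates new singular values, so $f$ does not change to first order. For tensors, a perturbation in $\ncal_e(Y)$ also moves the singular vectors of other unfoldings. The order of the factors in~\eqref{eq:fg} makes these changes cancel.

\begin{proposition}\label{p:blind}
For every tensor $Y$, every $e\in\tcal$ and every $N\in\ncal_e(Y)$, we have $\D f(Y)[N]=0$. Equivalently, $\D g(Y)[N]=N$.
\end{proposition}
\begin{proof}
Let $e=a_0\subset a_1\subset\dots\subset a_l$ be the members of $\tcal$ that contain $e$. Any other member lies in $e$ or in $e^c$, and if it comes after $a_i$ in the numbering then it is disjoint from $a_i$. We can therefore move $Q_{a_0},\dots,Q_{a_l}$ to the right end of the product in~\eqref{eq:fg}.

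The SVD of $Z_a$ shows that $Q_a(Z)Z=Q_{a^c}(Z)Z$. Moreover, $a_i^c$ is disjoint from $a_0,\dots,a_{i-1}$. Using these facts for $i=l,\dots,1$ gives
\[
Q_{a_0}Q_{a_1}\cdots Q_{a_l}Z=Q_{a_l^c}\cdots Q_{a_1^c}\,Q_eZ .
\]
Thus $f(Z)=M(Z)Q_e(Z)Z$, where $M(Z)$ is a product of factors $Q_b(Z)$ with $b\subset e$ or $b\subset e^c$.

Now let $Z=Y+tN$. By the definition of $\ncal_e(Y)$, the Gram matrices $Z_eZ_e^*$ and $Z_{e^c}Z_{e^c}^*$ have no term linear in $t$. For each $b$ as above, $Z_bZ_b^*$ is a partial trace of one of them. So $M(Z)$ and $Q_e(Z)$ have derivative zero at $t=0$, and $\D f(Y)[N]=M(Y)Q_e(Y)N$. This vanishes because $Y_e^*N_e=0$.
\end{proof}

To estimate $g$, we express it through resolvents. For a matrix $X$, put $\widehat X=\big[\begin{smallmatrix}0&X\\-X^*&0\end{smallmatrix}\big]$. Then
\[
J_e(Z):=\big(I+\widehat{Z_e}/\nu\big)^{-1}=\begin{bmatrix}I-Q_e&-B_e\\B_e^*&\ast\end{bmatrix},\qquad B_e=\frac1\nu(I-Q_e)Z_e .
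\]
Since $\widehat{Z_e}$ is skew-Hermitian, $\norm{J_e}_2\le1$ and $\norm{I-J_e}_2\le1$. We set $J=(J_e)_{e\in\tcal}$ and $w(Z)=1+\dist(Z,\mbar)/\nu$. The generator of~\eqref{eq:sde} is $\lcal\varphi=\D\varphi[F]+\frac12\sum_j\D^2\varphi[G_j,G_j]$.

\begin{lemma}\label{l:g}
For all $Z,Z',X\in\ecal$, uniformly in $\nu$,
\begin{enumerate}[label=(\alph*)]
\item $\norm{g(Z)}\lesssim\nu w(Z)$ and $\norm{J(Z)-J(Z')}\lesssim\norm{Z-Z'}/\nu$;
\item $\norm{\D g(Z)[X]}\lesssim\nu w(Z)\norm{\D J(Z)[X]}\lesssim w(Z)\norm X$;
\item $\norm{\D g(Z)[X]-\D g(Z')[X]}\lesssim(w(Z)+w(Z'))\norm{J(Z)-J(Z')}\,\norm X$;
\item $\norm{\lcal g}\lesssim\nu w\,\big(\norm{\lcal J}+\sum_j\norm{\D J[G_j]}^2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding $I-Q_{e_1}\cdots Q_{e_m}$ as a telescoping sum gives
\begin{equation}\label{eq:gsum}
g=\nu\sum_{i=1}^mQ_{e_1}\cdots Q_{e_{i-1}}B_{e_i}.
\end{equation}
The singular values of $B_e$ are $\nu\sigma/(\nu^2+\sigma^2)\le\min\{1,\sigma/\nu\}$, where $\sigma$ runs through those of $Z_e$. Hence $\norm{B_e}\le\sqrt r\,w$. We bound each product by the Frobenius norm of its last factor times the spectral norms of the others, and $\norm{Q_e}_2\le1$. This and the resolvent identity prove (a).

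Differentiating~\eqref{eq:gsum} gives at most $m^2$ products. In each, one factor is, up to sign, a block of $\nu\,\D J_e[X]=-J_e\widehat{X_e}J_e$. This matrix has norm at most $\sqrt2\norm X$, which proves (b). When $Z$ is replaced by $Z'$, it changes by at most $2\sqrt2\norm{J_e(Z)-J_e(Z')}\norm X$. Changing one factor at a time proves (c). Part (d) is the product rule for $\lcal$ applied to~\eqref{eq:gsum}.
\end{proof}

The next lemma writes the part removed by a truncation as an increment of $g$. In its applications, $Y$ is the previous iterate and $V$ is a point close to $\mbar$.

\begin{lemma}\label{l:step}
Let $Y\in\mbar$, let $V,Z\in\ecal$, and put $a=\dist(V,\mbar)+\norm{Z-V}$. Then
\[
Z-\scal(Z)=g(V)-g(\scal(Z))+\D g(Y)[Z-V]+E,
\]
where $\norm E\lesssim a\,(1+a/\nu)\big(\norm{J(V)-J(Y)}+a/\nu\big)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:trunc}, each segment of the polygon $V,Z^0,\dots,Z^m$ has length at most $a$. So $w\lesssim1+a/\nu$ along it. Proposition~\ref{p:blind} at $Z^i$ and Lemma~\ref{l:g}(a),(c) give
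\[
\norm{g(Z^{i-1})-g(Z^i)-(Z^{i-1}-Z^i)}\lesssim(1+a/\nu)\,a^2/\nu .
\]
On the segment from $V$ to $Z$, the operator $\D g$ differs from $\D g(Y)$ by at most a constant times $(1+a/\nu)(\norm{J(V)-J(Y)}+a/\nu)$. Adding the $m+1$ resulting estimates proves the claim.
\end{proof}

\subsection{The corrector along nearly tangent dynamics}

In general, $J$ varies at the rate $1/\nu$. Assumption~\ref{as:main} makes it vary much more slowly along the dynamics, because it forces the coefficients to act by bounded left and right multiplication. A related deterministic fact, that near tangency limits the rotation of row and column spaces over one step, appears in~\cite{ZH,Zh}. Put
\[
\mbar{}'=\{Y\in\mbar:\dist(Y,\kcal)\le3\rho\},\qquad\eta(Z)=\dist(Z,\mbar{}').
\]

\begin{proposition}\label{p:structure}
For each $e\in\tcal$ and $Z\in\ecal$ there are matrices $\Omega_j,\Omega_j',E_j$, $0\le j\le q$, depending measurably on $Z$, such that
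\begin{align*}
G_j(Z)_e&=\Omega_jZ_e+Z_e\Omega_j'+E_j\qquad(j\ge1),\\
F(Z)_e&=\Omega_0Z_e+Z_e\Omega_0'+\sum_{j\ge1}\Omega_jZ_e\Omega_j'+E_0,
\end{align*}
with $\norm\Omega+\norm{\Omega'}\lesssim1$ and $\norm E\lesssim\eps+\eta(Z)$. If $G=0$, the terms with $j\ge1$ vanish.
\end{proposition}
\begin{proof}
By Lipschitz continuity it suffices to treat $Z=Y\in\mbar{}'$. For other $Z$ we take the matrices $\Omega_j,\Omega_j'$ of a nearest point. Nearest points and SVDs can be selected measurably. We drop the index $e$.

Write $Y=\sum_i\sigma_iu_iv_i^*$ with $\sigma_1\ge\sigma_2\ge\dots$, and let $l$ be the number of $\sigma_i\ge\eps$. For $0\le i\le l$, let $Y^{(i)}$ be the sum of the first $i$ terms. Let $U_i,V_i$ collect the first $i$ singular vectors, and set
\[
s_i=\max\{\sigma_{i+1},\eps\},\qquad T_iX=(I-U_iU_i^*)X(I-V_iV_i^*).
\]
Then $Y^{(i)}\in\mbar$, its nonzero singular values are at least $s_i$, and $\norm{Y-Y^{(i)}}\le\sqrt r\,s_i$. Summing $T_{i-1}X-T_iX$ over $i$ gives, for any $X$,
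\begin{equation}\label{eq:hook}
X=\Omega Y+Y\Omega'+T_lX,\qquad\norm\Omega^2+\norm{\Omega'}^2\le\sum_{i=0}^{l-1}\frac{\norm{T_iX}^2}{s_i^2},
\end{equation}
where
\[
\Omega=\sum_{i=1}^l\sigma_i^{-1}(I-U_{i-1}U_{i-1}^*)Xv_iu_i^*,\qquad
\Omega'=\sum_{i=1}^l\sigma_i^{-1}v_iu_i^*X(I-V_iV_i^*).
\]
We apply~\eqref{eq:hook} first to $X=G_j(Y)$, which defines $\Omega_j,\Omega_j'$ for $j\ge1$. We then apply it to $\widetilde F=F(Y)-\sum_{j\ge1}\Omega_jY\Omega_j'$. It remains to prove, in this order, that
\begin{equation}\label{eq:blocks}
\norm{T_iG(Y)}\lesssim s_i\qquad\text{and}\qquad\norm{T_i\widetilde F}\lesssim s_i\qquad(0\le i\le l).
\end{equation}

If $\kcal$ is bounded and $2\sqrt r\,s_i>\rho$, both left-hand sides are $\lesssim1\lesssim s_i$. Otherwise~\eqref{eq:model} applies at $\widetilde Y=Y^{(i)}$, whose normal projection is $T_i$. The first bound then follows from Lipschitz continuity. Once it is known for all $i$, formula~\eqref{eq:hook} yields
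\[
G_j(\widetilde Y)=\Omega_j\widetilde Y+\widetilde Y\Omega_j'+\widetilde E_j,\qquad\norm{\widetilde E}\lesssim s_i .
\]
The two projectors in $T_i$ annihilate $\widetilde Y$, and therefore
\[
T_i\big(G_j(\widetilde Y)\widetilde Y^+G_j(\widetilde Y)\big)=T_i\big((\Omega_j\widetilde Y+\widetilde E_j)\widetilde Y^+(\widetilde Y\Omega_j'+\widetilde E_j)\big).
\]
As $\norm{\widetilde Y^+}_2\le1/s_i$, the sum of these terms differs from $T_i\sum_{j\ge1}\Omega_jY\Omega_j'$ by at most a constant times $s_i$. Now~\eqref{eq:model} gives the second bound in~\eqref{eq:blocks}.

In the matrix case where~\eqref{eq:model} is assumed only at rank $r$, choose two mutually orthogonal frames $U'$ of $r-i$ orthonormal columns, both orthogonal to $U_i$. Choose two frames $V'$ in the same way. The four matrices $\widetilde Y=Y^{(i)}+s_iU'V'^*$ have rank $r$ and satisfy $\sigma_r(\widetilde Y)\ge s_i$ and $\norm{\widetilde Y-Y}\le2\sqrt r\,s_i$. The argument above applies to each of them with $\Pi^\perp(\widetilde Y)$ in place of $T_i$. Since $\norm{T_iX}^2\le\sum_{\widetilde Y}\norm{\Pi^\perp(\widetilde Y)X}^2$, we again obtain~\eqref{eq:blocks}.
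\end{proof}

\begin{lemma}\label{l:slow}
Let $\theta(Z)=1+(\eps+\eta(Z))/\nu$. Then $\sum_j\norm{\D J[G_j]}^2+\norm{\lcal J}\lesssim\theta^2$. If $G=0$, then $\norm{\D J[F]}\lesssim\theta$.
\end{lemma}
\begin{proof}
Fix $e$ and abbreviate $J=J_e$, $S=\widehat{Z_e}/\nu$ and $K=I-J=SJ=JS$. With $O_j=\diag(\Omega_j,\Omega_j'^*)$, Proposition~\ref{p:structure} reads
\[
\widehat{G_j}/\nu=O_jS+SO_j^*+\widehat{E_j}/\nu,\qquad
\widehat F/\nu=O_0S+SO_0^*+\sum_{j\ge1}O_jSO_j^*+\widehat{E_0}/\nu .
\]
Put $\beta_j=\norm{O_j}+\norm{\widehat{E_j}}/\nu$, so that $\sum_j\beta_j^2\lesssim\theta^2$. The matrix
\[
\D J[G_j]=-JO_jK-KO_j^*J-J\widehat{E_j}J/\nu
\]
has norm at most $2\beta_j$. Likewise, $\D J[F]$ differs from $-\sum_{j\ge1}JO_jSO_j^*J$ by at most $2\beta_0$. This settles the case $G=0$.

With $X_j=KO_j^*+J\widehat{E_j}/\nu$ and $X_j'=O_jK+\widehat{E_j}J/\nu$, and using $SJS=S-K$, we find
\begin{align*}
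\tfrac12\D^2J[G_j,G_j]&=(JO_jS+X_j)\,J\,(SO_j^*J+X_j')\\
&=JO_jSO_j^*J-JO_jKO_j^*J+JO_jKX_j'+X_jKO_j^*J+X_jJX_j'.
\end{align*}
In $\lcal J$, the first term cancels against the corresponding term of $\D J[F]$. Each of the other four has norm at most $\beta_j^2$.
\end{proof}

\section{Robust error bounds}\label{s:bounds}

\subsection{Oscillatory forcing}

\begin{theorem}\label{th:holder}
Consider Problem~\ref{p:osc} under Assumption~\ref{as:main}, and let $1/2<\alpha\le1$. There is a constant $C$ of the form~\eqref{eq:const} such that the scheme~\eqref{eq:euler} satisfies
\[
\max_k\norm{Y_k-A(t_k)}\le C(\delta+\eps+\kappa_\alpha+h),
\]
and the solution of~\eqref{eq:dlra}, as long as it exists in $\mcal$, satisfies
\[
\norm{Y(t)-A(t)}\le C(\delta+\eps+\kappa_\alpha),
\]
in each case provided the right-hand side is at most one.
\end{theorem}

The idea is to bound the H\"older seminorm of the accumulated discarded parts in terms of itself, using on each time interval a corrector of matching scale.

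\begin{proof}
We treat both cases together. Let $\Tbb$ be the grid, or a compact interval of existence starting at $0$, in which case we set $h=0$. Let $\fl u$ be the largest element of $\Tbb$ not exceeding $u$. We write $Y_t$ for the approximation at $t\in\Tbb$ and $[\,\cdot\,]$ for the $\alpha$-H\"older seminorm. Put $\kappa=\kappa_\alpha$ and $\mu=\eps+\kappa+h$.

\emph{Step 1: Young's inequality.} Suppose that $\norm{\Theta_{s,t}-\Theta_{s,u}-\Theta_{u,t}}\le b(t-s)^{2\alpha}$ for all $s<u<t$ in $\Tbb$. Then the sum of $\Theta$ over any partition of $[s,t]$ in $\Tbb$ differs from $\Theta_{s,t}$ by at most $C_\alpha b(t-s)^{2\alpha}$; see~\cite{Yo} or~\cite[Chapter~4]{FH}. Apply this to $\Theta_{s,t}=\Psi_s\int_s^tR(u,Y_s)\,\dd u$, where $\Psi$ is a path of linear maps. With $\tau=t-s$, we get
\begin{equation}\label{eq:young}
\Big\lVert\int_s^t\Psi_{\fl u}R(u,Y_{\fl u})\,\dd u\Big\rVert\lesssim\kappa\tau^\alpha\Big(\sup\norm\Psi\,(1+[Y])+[\Psi]\tau^\alpha\Big),
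\end{equation}
where $\Psi$ is measured in the operator norm.

The same inequality holds for $A$ on $[0,T]$. For $\Xi^A_t=\int_0^tR(u,A(u))\,\dd u$ it gives $[\Xi^A]\lesssim\kappa(1+[A])$, while Gronwall's lemma gives $\sup\norm A+[A]\lesssim1+[\Xi^A]$. Since $\kappa$ is small by hypothesis,
\begin{equation}\label{eq:ambient}
[\Xi^A]\lesssim\kappa,\qquad\sup\norm A\lesssim1.
\end{equation}

Cut off $\Tbb$ at the first time at which $\norm{Y_t-A(t)}\ge\rho$, if there is one. Before that time, $Y_t\in\mbar{}'$ and $\norm{Y_t}\lesssim1$. Write
\begin{equation}\label{eq:decomp}
Y_t=Y_0+\int_0^tF(Y_{\fl u})\,\dd u+\Xi_t-D_t,\qquad\Xi_t=\int_0^tR(u,Y_{\fl u})\,\dd u .
\end{equation}
Here $D_t$ is the sum of the parts removed by $\scal$, or the integral of $\Pi^\perp(Y)(F+R)$. The number $H=[\Xi]+[D]$ is finite. We have $[Y]\lesssim1+H$, and so $[\Xi]\lesssim\kappa(1+H)$ by~\eqref{eq:young}. We will show that $H\lesssim\mu$.

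\emph{Step 2: regularity of $\Psi=\D g(Y)$.} Let $\nu>0$ be arbitrary and let $s<t$ be in $\Tbb$. Put $V_u=Y_s+\int_s^uF(Y_{\fl v})\,\dd v$. For $s\le u<t$ we have $\eta(V_u)\le\norm{V_u-Y_{\fl u}}\lesssim H+h$. Lemmas~\ref{l:slow} and~\ref{l:g}(a) give
\[
\Big\lVert\frac{\dd}{\dd u}J(V_u)\Big\rVert\lesssim\norm{\D J(V_u)[F(V_u)]}+\frac{H+h}\nu\lesssim1+\frac{\mu+H}\nu .
\]
Also $\norm{J(Y_t)-J(V_t)}\lesssim H(t-s)^\alpha/\nu$. Since $w=1$ on $\mbar$, Lemma~\ref{l:g}(b),(c) yields
\begin{equation}\label{eq:psi}
\sup\norm\Psi\lesssim1,\qquad[\Psi]\lesssim1+(\mu+H)/\nu .
\end{equation}

\emph{Step 3: telescoping.} Fix $s<t$ in $\Tbb$, let $\tau=t-s$, and choose
\[
\nu=\tau^\alpha\sqrt{\mu(\mu+H)}\ \ge\ \mu\tau^\alpha\ \ge\ \mu h^\alpha .
\]
We claim that
\begin{equation}\label{eq:tele}
\Big\lVert D_t-D_s-g(Y_s)+g(Y_t)-\int_s^t\Psi_{\fl u}R(u,Y_{\fl u})\,\dd u\Big\rVert\lesssim\nu .
\end{equation}
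In the continuous case, $\dot D$ is normal. Lemma~\ref{l:normal} and Proposition~\ref{p:blind} give
\[
\frac{\dd}{\dd t}g(Y)=\D g(Y)[F(Y)]+\Psi R-\dot D .
\]
The first term is $\lesssim\nu+\eps$ by Lemmas~\ref{l:g}(b) and~\ref{l:slow}. Since $\tau(\nu+\eps)\lesssim\nu$, the claim follows.

In the discrete case, consider a step from $Y=Y_k$ and put $V=Y+hF(Y)$. Let $0\le v\le h$. By Proposition~\ref{p:structure}, the unfolding $e$ of $Y+vF(Y)$ is at distance $\lesssim h(\eps+h)$ from $(I+v\Omega_0)Y_e(I+v\Omega_0')$, which has rank at most $r_e$. By~\eqref{eq:trunc}, the segment from $Y$ to $V$ therefore stays at distance $\lesssim\mu h$ from $\mbar$. On it, $w\lesssim1$ and $\eta\lesssim h$. Lemmas~\ref{l:slow} and~\ref{l:g}(b) give
\[
\norm{J(V)-J(Y)}\lesssim h(1+\mu/\nu),\qquad\norm{g(V)-g(Y)}\lesssim h(\nu+\mu).
\]
Apply Lemma~\ref{l:step}, with $Z$ the argument of $\scal$ in~\eqref{eq:euler}, so that $a\lesssim\mu h^\alpha\le\nu$. The contribution of this step to the left-hand side of~\eqref{eq:tele} is then $\lesssim h(\nu+\mu)+\mu^2h^{2\alpha}/\nu$. There are $\tau/h$ steps, and $\tau h^{2\alpha-1}\le\tau^{2\alpha}$. This proves~\eqref{eq:tele}.

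\emph{Step 4: conclusion.} On $\mbar$ we have $\norm g\lesssim\nu$. Inserting~\eqref{eq:young} and~\eqref{eq:psi} into~\eqref{eq:tele} gives
\[
\norm{D_t-D_s}\lesssim\nu+\kappa\tau^\alpha(1+H)+\kappa\tau^{2\alpha}\,\frac{\mu+H}\nu\lesssim\tau^\alpha\Big(\kappa(1+H)+\sqrt{\mu(\mu+H)}\Big).
\]
Hence $H\lesssim\mu+\kappa H+\sqrt{\mu(\mu+H)}$. The term $\kappa H$ is absorbed because $\kappa$ is small, and we obtain $H\lesssim\mu$.

Finally, subtract the ambient equation from~\eqref{eq:decomp}. By~\eqref{eq:ambient}, $\norm{A(u)-A(\fl u)}\lesssim h+\kappa$. Gronwall's lemma, whose exponent involves only $LT$, gives $\norm{Y_t-A(t)}\lesssim\delta+\mu$ on $\Tbb$. If $C$ is chosen large enough, the smallness hypothesis makes this error less than $\rho$. So $\Tbb$ was not cut off.
\end{proof}

\subsection{White noise: the DLRA equation}

For a random variable $X$, we write $X=\ocal(b)$ if $\norm X_{L^p}\lesssim b$ for every $2\le p<\infty$. By H\"older's inequality, such bounds multiply. We use the Burkholder--Davis--Gundy (BDG) inequalities in Hilbert space, whose constants do not depend on the dimension.

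\begin{theorem}\label{th:strat}
Consider Problem~\ref{p:sde} under Assumption~\ref{as:main}, with $G_j\in C^2$. Let $Y$ solve~\eqref{eq:sdlra} in $\mcal$ up to its lifetime $\zeta$. For every $2\le p<\infty$ there is a constant $C$ of the form~\eqref{eq:const} such that
\[
\Big(\Ebb\sup_{t<\min\{\zeta,T\}}\norm{Y(t)-A(t)}^p\Big)^{1/p}\le C(\delta+\eps).
\]
\end{theorem}
\begin{proof}
All estimates are first made up to stopping times increasing to $\zeta$, and they pass to the limit by monotone convergence.

Since $\mcal$ is a cone, $\langle Y,\Pi(Y)X\rangle=\langle Y,X\rangle$. So $\norm Y^2$ has diffusion coefficients $2\langle Y,G_j\rangle$ and drift
\[
2\langle Y,F^\circ\rangle+\sum_j\big(\langle\Pi G_j,G_j\rangle+\langle Y,\D G_j[\Pi G_j]\rangle\big).
\]
Both are bounded by $1+\norm Y^2$ times a constant depending on $L$. Thus $\sup\norm Y=\ocal(1)$, and the same holds for $A$.

Take $\nu=\eps$ and put $N_j=\Pi^\perp(Y)G_j(Y)$. By Lemma~\ref{l:normal} and Proposition~\ref{p:blind}, $\D f\,\Pi=\D f$ on $\mcal$. Hence $f(Y)$ has diffusion coefficients $\D f[G_j]=G_j-\D g[G_j]$, and its It\^o drift is
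\[
\D f[F^\circ]+\tfrac12\sum_j\D\big(\D f[G_j]\big)[G_j-N_j]
=F-\lcal g+\tfrac12\sum_j\big(\D^2g[G_j,N_j]-\D f[\D G_j[N_j]]\big).
\]
Stop at the first time $t_*$ at which $\norm{Y-A}\ge\rho$. Until then $Y\in\mbar{}'$, so $w=1$ and $\theta=2$. Proposition~\ref{p:structure} and Lemma~\ref{l:normal} give $\norm N\lesssim\eps$. Lemma~\ref{l:g}(c) gives $\norm{\D^2g[G_j,N_j]}\lesssim\norm{\D J[G_j]}\norm{N_j}$.

By Lemmas~\ref{l:g} and~\ref{l:slow}, the drift and diffusion of $f(Y)$ therefore differ from $F(Y)$ and $G(Y)$ by at most a constant times $\eps$. Moreover $\norm{Y-f(Y)}\lesssim\eps$. Subtracting~\eqref{eq:sde} and applying the BDG and Gronwall inequalities shows that the supremum $X$ of the stopped error is $\ocal(\delta+\eps)$.

The indicator of $\{t_*<\min\{\zeta,T\}\}$ is at most $X/\rho$. The unstopped error is thus at most $X+(X/\rho)(\sup\norm Y+\sup\norm A)$, which is $\ocal(\delta+\eps)$.
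\end{proof}

\subsection{White noise: retraction-based schemes of any order}

Let $A_k$ solve~\eqref{eq:sde} with $A_k(t_k)=Y_k$. We say that the one-step method has \emph{strong order} $\gamma>0$ if $Z_{k+1}$ is $\fcal_{t_{k+1}}$-measurable and the local error $\ell_k=Z_{k+1}-A_k(t_{k+1})$ satisfies, for all $p\ge2$,
\begin{equation}\label{eq:order}
\begin{aligned}
\norm{\Ebb[\ell_k\mid\fcal_{t_k}]}&\le K_1(1+\norm{Y_k})\,h^{\gamma+1},\\
\Ebb[\norm{\ell_k}^p\mid\fcal_{t_k}]^{1/p}&\le K_p(1+\norm{Y_k})\,h^{\gamma+1/2}.
\end{aligned}
\end{equation}
These are the conditions of Milstein's convergence theorem~\cite[Chapter~1]{MT}, stated for all moments. They concern the ambient equation only. The Euler--Maruyama method has $\gamma=1/2$ under Assumption~\ref{as:main}(i). It\^o--Taylor methods reach any order when the coefficients and their derivatives are bounded.

\begin{theorem}\label{th:scheme}
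Consider Problem~\ref{p:sde} under Assumption~\ref{as:main}, and let $Y_{k+1}=\scal(Z_{k+1})$ for a method of strong order $\gamma$. For every $2\le p<\infty$ there is a constant $C$ of the form~\eqref{eq:const} such that
\[
\Big(\Ebb\max_k\norm{Y_k-A(t_k)}^p\Big)^{1/p}\le C(\delta+\eps+h^\gamma).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: moments and localization.} The increment $\Delta_k=Z_{k+1}-Y_k$ has conditional mean of order $h(1+\norm{Y_k})$ and conditional $L^p$ norms of order $\sqrt h\,(1+\norm{Y_k})$. Since $\scal$ does not increase norms,
\[
\norm{Y_{k+1}}^2\le\norm{Y_k}^2+2\langle Y_k,\Delta_k\rangle+\norm{\Delta_k}^2 .
\]
The BDG and Gronwall inequalities give $\max_k\norm{Y_k}=\ocal(1)$. Consequently $A_k(t)-Y_k=\ocal(\sqrt h)$ on $[t_k,t_{k+1}]$.

Take $\nu=\eps+h^\gamma$. Let $k_*$ be the first index with $\norm{Y_k-A(t_k)}>\rho$, or $T/h$ if there is none. In Steps 2 and 3, every quantity belonging to step $k$ is multiplied by the indicator of the event $\{k<k_*\}\in\fcal_{t_k}$. On this event $Y_k\in\mbar{}'$.

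\emph{Step 2: the local solution stays near $\mbar$.} If $\norm{A_k(t)-Y_k}\le\rho$, then a nearest point to $A_k(t)$ in $\mbar$ belongs to $\mbar{}'$. Otherwise $\eta(A_k(t))\le\rho^{-2\gamma}\norm{A_k(t)-Y_k}^{2\gamma+1}$. Hence
\begin{equation}\label{eq:eta}
\eta(A_k(t))\le\dist(A_k(t),\mbar)+\ocal(\nu).
\end{equation}
For each $e$, evaluate the matrices of Proposition~\ref{p:structure} at $A_k(t)$ and solve
\[
\dd\Gamma=\Big(\Omega_0\,\dd t+\sum_{j\ge1}\Omega_j\,\dd W_j\Big)\Gamma,\qquad
\dd\Gamma'=\Gamma'\Big(\Omega_0'\,\dd t+\sum_{j\ge1}\Omega_j'\,\dd W_j\Big),
\]
starting from identity matrices at $t_k$. By It\^o's product rule, $X^e=(A_k)_e-\Gamma(Y_k)_e\Gamma'$ starts at zero and satisfies
\[
\dd X^e=\Big(\Omega_0X^e+X^e\Omega_0'+\sum_{j\ge1}\Omega_jX^e\Omega_j'+E_0\Big)\dd t+\sum_{j\ge1}\big(\Omega_jX^e+X^e\Omega_j'+E_j\big)\dd W_j .
\]
The matrix $\Gamma(Y_k)_e\Gamma'$ has rank at most $r_e$. So~\eqref{eq:trunc} gives $\dist(A_k,\mbar)\le\sum_e\norm{X^e}$. By~\eqref{eq:eta} and BDG, the function $\varphi(t)=\sum_e\norm{X^e(t)}_{L^p}$ obeys
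\[
\varphi(t)^2\le C_0(rd)^{c_1}\int_{t_k}^t\big(\nu^2+\varphi(u)^2\big)\,\dd u
\]
with an absolute exponent $c_1$. We may assume $h\le(rd)^{-c_1}$, since otherwise $1\lesssim h^\gamma$ and the theorem follows from Step 1. Gronwall's lemma then gives
\begin{equation}\label{eq:near}
\dist(A_k(t),\mbar)=\ocal(\nu\sqrt h),\qquad w(A_k(t))=\ocal(1),\qquad\theta(A_k(t))=\ocal(1).
\end{equation}

\emph{Step 3: telescoping.} Call a sequence of $\fcal_{t_{k+1}}$-measurable variables $\xi_k$ \emph{negligible} if
\[
\xi_k=\ocal(\nu\sqrt h),\qquad\Ebb[\xi_k\mid\fcal_{t_k}]=\ocal(\nu h).
\]
By BDG, the largest norm of the partial sums of such a sequence is $\ocal(\nu)$. By~\eqref{eq:order} and Lemma~\ref{l:g}(b), both $\ell_k$ and $\D g(Y_k)[\ell_k]$ are negligible.

Put $V=A_k(t_{k+1})$. Along $A_k$, Lemma~\ref{l:slow} and~\eqref{eq:near} show that $\lcal J$ and $\D J[G]$ are $\ocal(1)$. By Lemma~\ref{l:g}, $\lcal g$ and $\D g[G]$ are $\ocal(\nu)$. It\^o's formula shows that $J(V)-J(Y_k)=\ocal(\sqrt h)$ and that $g(V)-g(Y_k)$ is negligible.

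Apply Lemma~\ref{l:step} with $Y=Y_k$ and $Z=Z_{k+1}$. Here $a=\ocal(\nu\sqrt h)$, so the remainder is $\ocal(\nu h)$. We obtain
\[
Z_{k+1}-Y_{k+1}=g(Y_k)-g(Y_{k+1})+\xi_k
\]
with $\xi_k$ negligible. Since $\norm g\lesssim\nu$ on $\mbar$, it follows that
\begin{equation}\label{eq:jumps}
\max_{n\le k_*}\Big\lVert\sum_{k<n}\big(Y_{k+1}-A_k(t_{k+1})\big)\Big\rVert=\ocal(\nu).
\end{equation}

\emph{Step 4: conclusion.} Let $\widetilde A(t)=A_k(t)$ on $[t_k,t_{k+1})$ and $\widetilde A(T)=Y_{T/h}$. Then
\[
\widetilde A(t)=Y_0+\int_0^tF(\widetilde A)\,\dd u+\sum_j\int_0^tG_j(\widetilde A)\,\dd W_j+\sum_{t_{k+1}\le t}\big(Y_{k+1}-A_k(t_{k+1})\big).
\]
Subtract~\eqref{eq:sde} and stop at $t_{k_*}$. By~\eqref{eq:jumps} and the BDG and Gronwall inequalities,
\[
X:=\max_{k\le k_*}\norm{Y_k-A(t_k)}=\ocal(\delta+\nu).
\]
The indicator of $\{k_*<T/h\}$ is at most $X/\rho$. The stopping is removed with the moment bounds of Step 1, as in the proof of Theorem~\ref{th:strat}.
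\end{proof}

The theorem also applies when the equation is deterministic and only its evaluation is random. Let $G=0$ and $Z_{k+1}=Y_k+h(F(Y_k)+\chi_k)$, where $\chi_k$ has conditional mean zero and bounded conditional moments. Then~\eqref{eq:order} holds with $\gamma=1/2$. The error is $\ocal(\delta+\eps+\sqrt h)$, although the sampled field may have a normal component of order one.

\section{Sharpness}\label{s:sharp}

\subsection{The threshold $\alpha=1/2$}

In this section $E_{ij}$ denotes a matrix unit, $T=1$, and $F(Z)=ZE_{12}$. This field is exactly tangent at every rank, so Assumption~\ref{as:main}(iii) holds for every $\eps>0$. The forcing is additive, $R=x'(t)$. Thus $\kappa_\alpha$ is the $\alpha$-H\"older seminorm of $x$.

\begin{theorem}\label{th:sharp}
In each of the following settings there is a sequence of Lipschitz paths $x$ and initial values $Y_0=A_0$ for which the solution of~\eqref{eq:dlra} exists on $[0,1]$ and $\norm{Y(1)-A(1)}\to1$.
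\begin{enumerate}[label=(\alph*)]
\item The matrices are real and $2\times2$, the rank is $1$, and $\kappa_\alpha\to0$ for every $\alpha\le1/2$.
\item The matrices are real and $3\times3$, the rank is $2$, and for every $\alpha<1/2$
\[
\sup_{s<t}\frac1{(t-s)^\alpha}\bigg(\norm{x(t)-x(s)}+\Big\lVert\int_s^t(x(u)-x(s))\otimes\dd x(u)\Big\rVert^{1/2}\bigg)\to0 .
\]
\end{enumerate}
\end{theorem}

Part (a) uses the classical lacunary series for which Young's inequality fails. The limiting drift comes from the area enclosed by $x$. In (b) the area vanishes too. By the continuity theorem of rough path theory~\cite{FH}, such forcing has no effect in the limit on bounded solutions whose singular values are bounded below. The failure in (b) is therefore caused by a small singular value.

\begin{proof}
In both parts we prescribe a curve $Y$ in $\mcal$ and a normal field $N$ along it, and define $x(0)=0$ and $x'=\dot Y+N-F(Y)$. Then $Y$ solves~\eqref{eq:dlra}. We arrange that $Y\to E_{11}$ and $x\to0$ uniformly. By Gronwall's lemma, $A$ tends to the unforced solution $E_{11}+tE_{12}$, which gives the claimed error.

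(a) Let $M\to\infty$, $c=\sqrt{2/M}$ and
\[
a(t)=c\sum_{k=1}^M2^{-k}\sin(4^kt),\qquad b(t)=c\sum_{k=1}^M2^{-k}\cos(4^kt).
\]
Take $Y=E_{11}+aE_{21}$ and $N=b'(E_{22}-aE_{12})$. Then
\[
x'=a'E_{21}+(b'-a)E_{22}-(ab'+1)E_{12}.
\]
We have $|a|\le c$. Since $\sum_{l\ge1}2^l\min\{\tau,4^{-l}\}=O(\sqrt\tau)$, the $1/2$-H\"older seminorms of $a$ and $b$ are $O(c)$. Next,
\[
ab'=-c^2\sum_{k,l}2^{l-k}\sin(4^kt)\sin(4^lt).
\]
Write each product of sines as a sum of cosines. The constant terms add up to $-c^2M/2=-1$. Every other term with indices $(k,l)$ has frequency at least $\frac34\,4^l$. The integral of $ab'+1$ over an interval of length $\tau$ is thus bounded by a constant times
\[
c^2\sum_k2^{-k}\sum_l2^l\min\{\tau,4^{-l}\}=O(c^2\sqrt\tau).
\]
Hence $\kappa_\alpha\le\kappa_{1/2}=O(c)$.

(b) Let $\lambda\to0$ and $Y_0=E_{11}+\lambda E_{33}$. We take $Y$ and $N$ periodic with period $\lambda^2$, and divide a period into sixteen equal intervals. On each, $\dot Y+N$ is constant. Its integrals over the intervals are, in order,
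\[
\begin{array}{r@{\qquad}llll}
\text{1--4:}&\lambda E_{22},&\lambda E_{21},&-\lambda E_{22}+\lambda^2E_{12},&-\lambda E_{21},\\
\text{5--8:}&\lambda E_{23},&-\lambda E_{33},&\lambda E_{22},&-\lambda E_{23},\\
\text{9--12:}&\lambda E_{21},&\lambda E_{22},&-\lambda E_{21},&-\lambda E_{22},\\
\text{13--16:}&\lambda E_{23},&-\lambda E_{22},&\lambda E_{33},&-\lambda E_{23}.
\end{array}
\]
On intervals 1 and 3 we set $\dot Y=0$. The increments there are normal at $Y_0$ and at $Y_0+\lambda E_{21}$, respectively. On all other intervals we set $N=0$.

Intervals 5--8 carry the small term $\lambda E_{33}$ to $\lambda E_{22}$ through rank-one matrices in the lower right $2\times2$ block. On intervals 9--12, $Y$ is supported in the upper left $2\times2$ block and is invertible there. Intervals 13--16 retrace 5--8. So $Y$ always has rank $2$, returns to $Y_0$, and equals $E_{11}+O(\lambda)$.

Omit the term $\lambda^2E_{12}$ from the table and divide by $\lambda$. This defines a closed polygon $z$ that is independent of $\lambda$, which we parametrize with period one and $z(0)=0$. Since $F(Y)=E_{12}+O(\lambda)$, the omitted term balances $\int F(Y)$ over each period up to $O(\lambda^3)$. Therefore
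\[
x(t)=\lambda z(t/\lambda^2)+y(t),\qquad y=O(\lambda),\quad y'=O(1).
\]

The integral $\int z\otimes\dd z$ over a period vanishes. Indeed, the squares 1--4 and 9--12 have opposite orientations, and the contributions of 5--8 and 13--16 cancel. On an interval of length $\tau$, the increment of $\lambda z(t/\lambda^2)$ and the square root of the norm of its iterated integral are thus bounded by a constant times
\[
\lambda\min\{\tau/\lambda^2,1\}\le\lambda^{1-2\alpha}\tau^\alpha .
\]
The increment of $y$ is $O(\min\{\tau,\lambda\})$. The three iterated integrals that involve $y$ are $O(\lambda\tau)$, after one integration by parts. The supremum in (b) is therefore $O(\lambda^{1-2\alpha}+\lambda^{1/2})$.
\end{proof}

\subsection{The role of the retraction}

The classical analysis of projection methods needs only that the truncation is quasi-optimal. This property does not suffice for Theorem~\ref{th:holder}. Replace $\scal$ by the map that truncates a matrix and also subtracts $\sigma_{r+1}$ from the retained singular values. It is quasi-optimal with constant $\sqrt{r+1}$.

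Take $r=2$, $T=1$, $F=0$ and $Y_0=A_0=\diag(2,0,0)$, and let $R=(-1)^k\diag(0,1,1)$ on $[t_k,t_{k+1})$. Then $\kappa_\alpha\le\sqrt2\,h^{1-\alpha}$, and the exact solution stays within $\sqrt2\,h$ of $A_0$. The modified scheme gives $Y_k=\diag(2-t_k,0,0)$, with an error of order one.

\section{Conclusion}\label{s:conclusion}

On every tree tensor network, the parts that DLRA discards cancel to a much greater extent than their norms suggest. For a nearly tangent Lipschitz field, an added forcing need only have a small time integral in a H\"older norm of exponent above $1/2$, and this exponent cannot be lowered. For white noise, the martingale property takes the place of the missing regularity, and the SVD retraction preserves the strong order of a one-step method up to the modeling error.

The results have three limitations. The constants grow polynomially with the rank, whereas the classical matrix bounds for $\alpha=1$ do not depend on it. We do not know whether this growth is necessary. For tensors, near tangency is assumed at lower ranks as well as on the manifold itself. Finally, the Lipschitz constant enters the bounds, so stiff problems are not covered uniformly.

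It would also be useful to know which of the other retractions considered in~\cite{SCK}, and which of their tensor versions, satisfy an analog of Lemma~\ref{l:step}. Apart from the fact that truncation does not increase the norm, this lemma is the only property of the retraction that the two discrete error bounds use.

\end{document}
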